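# Sparse Losses under Aggregate Bandit Feedback: Regret Scales with the Width of the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how hard it is to learn from aggregate bandit feedback when only $k$ unknown edges affect the loss. For online shortest paths in a directed acyclic graph with $m$ edges, the answer is governed by the *width* $w$, the least number of paths that cover all edges. A single algorithm has regret $O(k^3\sqrt{wT\log(mT)})$ against adaptive adversaries and $O(k^6w\log(mT)\log T/\Delta_{\min})$ against stochastic losses with smallest positive gap $\Delta_{\min}$. It runs in polynomial time for fixed $k$. On every graph, both bounds are optimal up to logarithms and powers of $k$. Previous bounds for general graphs grow polynomially with $m$, even when $k$ and $w$ are constant. The result depends on deterministic transitions. In Markov decision processes (MDPs) with known random transitions and constant $k$ and $w$, the best rate with only logarithmic dependence on the number of states is $T^{2/3}$.

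## 1 Introduction

Under aggregate bandit feedback, a learner follows a trajectory and is told only its total loss. Ito, Jamieson, Luo, Maiti and Tsuchiya [2025] gave best-of-both-worlds (BOBW) algorithms for this model. Such algorithms have polylogarithmic regret for stochastic losses and square-root regret for adversarial ones. On a directed acyclic graph (DAG) with $m$ edges and depth $L$, their adversarial bound is of order $\sqrt{mLT}$. Their method gives bounds of the same form for MDPs with known transitions.

Ito et al. normalize the loss of a whole episode, and they point out that different layers may then have very different scales. In the extreme case, a handful of steps determine the outcome. A learner who sees individual losses can recognize those steps directly. A learner who sees only the total must work out which steps deserve the credit. This leads to our question:

> *If only $k$ unknown edges affect the loss, how much does the rest of the graph cost the learner?*

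The theory of sparse linear bandits suggests a high cost. In dimension $d$, the worst-case regret is $\tilde\Theta(\sqrt{kdT})$ [Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020]. Even with a well-conditioned exploration distribution, the best dimension-free rate is $T^{2/3}$ [Hao et al., 2020]. Dimension-free $\sqrt T$ rates are known in special stochastic settings, such as the hypercube [Lattimore et al., 2015].

### 1.1 Contribution

We show that, up to logarithms and powers of $k$, the cost depends on the graph only through its width. The width can stay constant as the graph grows. A chain of $L$ pairs of parallel edges has width $2$. A complete layered graph with $W$ vertices per layer has width at most $W^2$ at any depth.

**Table 1.** Regret for online shortest paths with $k$-sparse losses, omitting constants. In the first row, $E'$ is the set of edges not selected by an optimal policy and $\Delta(e)$ is an edge gap.

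| Algorithm | Stochastic | Adversarial |
|---|---|---|
| Ito et al. [2025], log-barrier | $\sum_{e\in E'}\log T/\Delta(e)$ | $\sqrt{mLT\log T}$ |
| Abbasi-Yadkori et al. [2012] | $\tilde O(\sqrt{kmT})$ | – |
| Bubeck et al. [2012], on the set $X_k$ of Section 2 | $\sqrt{kmT\log m}$ | $\sqrt{kmT\log m}$ |
| Lattimore et al. [2015], hypercube only | $\tilde O(k\sqrt T)$ | – |
| **Theorem 1**, $k$ unknown | $k^5\sqrt{wT\log m}$ | $k^5\sqrt{wT\log m}$ |
| **Theorem 2**, BOBW | $k^6w\log(mT)\log T/\Delta_{\min}$ | $k^3\sqrt{wT\log(mT)}$ |
| **Theorem 3**, lower bound on every graph | $w\log T/\Delta_{\min}$ | $\sqrt{wT}$ |

The upper bounds need no eigenvalue condition, minimum signal strength or unique optimal path. They rest on two structural lemmas. The first says that Markov sampling estimates a sparse loss with variance independent of the path length. The second says that a few paths can explore every edge at nearly its cheapest possible regret. The first lemma extends to random transitions and the second does not, which leads to the exponent $2/3$ for MDPs (Theorem 4).

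Some caveats apply. We do not claim that the powers of $k$ or the logarithms are optimal. Ignoring logarithms, our bound improves on $\sqrt{kmT}$ when $m\gg k^5w$. The running time is polynomial only for fixed, known $k$. Appendix A gives further related work and credits the algorithmic frameworks we use.

## 2 Problem setup

### 2.1 Online shortest path problem

Let $G$ be a DAG with source $s$, sink $g$ and edge set $E$, where $m=|E|\ge2$. Parallel edges are allowed, and every edge lies on an $s$-$g$ path. An edge $e$ goes from $e_-$ to $e_+$. Let $\mathcal P\subseteq\{0,1\}^E$ be the set of $s$-$g$ paths and $\mathcal Q$ the set of unit flows.

For $q\in\mathcal Q$, let $q(v)$ be the flow through vertex $v$. We write $p\sim q$ for the Markov path that leaves $v$ along $e$ with probability $q(e)/q(v)$. Put
$$\|f\|_q^2=\mathbb E_{p\sim q}f(p)^2,\qquad \lambda_q(x)=\min_{e\in x}q(e)\quad(x\in\mathcal P).$$

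The **width** $w$ is the least number of paths covering $E$. Such a cover can be computed by a minimum-flow algorithm. We fix one and call its paths **lanes**.

For $F\subseteq E$, let $\mathcal A_F$ be the space of functions on $\mathcal P$ of the form
$$f(p)=\theta_0+\sum_{e\in F}\theta(e)p(e),$$
with real coefficients. We set $\theta(e)=0$ outside $F$ and extend $f$ affinely to $\mathcal Q$. A function is **$k$-sparse** if it lies in some $\mathcal A_F$ with $|F|\le k$. Let $\mathcal L_F$ consist of the functions in $\mathcal A_F$ with values in $[0,1]$.

This class contains both sparse losses and sparse gains relative to a baseline. Reweighting by distances to $g$ expresses each member through edge losses in $[0,1]$, so it is a subclass of the model of Ito et al.

For each $F$ with $|F|\le k$ and each realizable intersection $p\cap F$, choose one path realizing it. This takes one shortest-path computation per choice. The chosen paths form a set $X_k$ with $|X_k|\le(3m)^k$.

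### 2.2 Regime of environments

The environment fixes an unknown set $F^*$ with $|F^*|\le k$, where $k\ge1$. In each round $t\le T$, where $T\ge2$, it chooses $\ell_t\in\mathcal L_{F^*}$. The learner draws a path $p_t$ and observes $c_t\in[0,1]$, whose mean given everything before it is $\ell_t(p_t)$. The regret is
$$\mathrm{Reg}_T=\max_{x\in\mathcal P}\mathbb E\sum_{t=1}^T\big(\ell_t(p_t)-\ell_t(x)\big).$$

In the **adversarial regime**, $\ell_t$ may depend on the past and on the learner's current distribution, but not on its current draw. In the **stochastic regime**, $\ell_t=\ell^*$ for all $t$. Noise is absorbed in $c_t$, so only the mean loss needs to be sparse. We write $\Delta(p)=\ell^*(p)-\min\ell^*$, and $\Delta_{\min}$ is the smallest positive value of $\Delta$. The notation $\lesssim$ hides absolute constants.

**Remark 1.** It matters that $F^*$ is fixed. On the chain of $L$ pairs, every loss with edge values in $[0,1/L]$ is the mean of a $2$-sparse loss on a random layer.

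**Remark 2.** In a layered graph, each layer has at most $w$ edges. Losses confined to $k$ unknown layers are therefore $kw$-sparse, and our bounds for them are logarithmic in the depth.

### 2.3 Episodic Markov decision processes

Consider a layered MDP with states $S$, actions $A$ and known transitions. Sparse losses are defined as above, with state-action pairs in place of edges and trajectories in place of paths. If $q^\pi$ is the occupancy measure of policy $\pi$, define
$$w=\min_\pi\max_{(s,a)}\frac1{q^\pi(s,a)},$$
where $s$ ranges over nonterminal states, all assumed reachable. For deterministic transitions this is the width above, by integrality of minimum flows.

## 3 Core idea: a sparse loss has few distinct values

### 3.1 Review of the Markov loss estimator

Suppose $q$ is positive on every edge. For $F\subseteq E$ and $x\in\mathcal P$, there is a unique $\phi^q_{F,x}\in\mathcal A_F$ such that
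$$\mathbb E_{p\sim q}\big[\phi^q_{F,x}(p)f(p)\big]=f(x)\qquad\text{for all }f\in\mathcal A_F.\tag{1}$$
Thus $c_t\phi^q_{F,x}(p_t)$ is unbiased for $\ell_t(x)$ whenever $p_t\sim q$ and $F\supseteq F^*$.

For $F=E$, this is the estimator of Maiti et al. [2025], in the form used by Ito et al.:
$$\phi^q_{E,x}(p)=\sum_{e\in x}\frac{p(e)}{q(e)}-\sum_{v\in x,\ v\ne s,g}\frac{p(v)}{q(v)}.$$
Its second moment accumulates along $x$. On the chain of pairs with the uniform flow, it equals $L+1$.

### 3.2 Second moment for sparse losses

For small $F$, only the bottleneck flow along $x$ matters.

**Lemma 1.** *Let $q,y\in\mathcal Q$ and $\lambda\in(0,1]$. Suppose that $q(e)\ge\lambda y(e)$ for all edges, and that $q(v)\ge\lambda$ whenever $y(v)>0$. Then every $k$-sparse $f$ satisfies*
$$f(y)^2\le 82k^3\|f\|_q^2/\lambda .$$
*In particular, this holds for a path $y=x$ with $\lambda=\lambda_q(x)>0$.*

The expected remaining loss is a martingale between visits to $F$, and it stops at one of only $k+1$ values. The proof shows that it cannot drift slowly from one of these values to another without creating variance.

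Applying the lemma to $\phi=\phi^q_{F,x}$ and using $\|\phi\|_q^2=\phi(x)$ gives, for $|F|\le k$,
$$\|\phi\|_q^2\le\frac{82k^3}{\lambda_q(x)},\qquad|\phi(p)|\le\frac{82k^3}{\sqrt{\lambda_q(x)\lambda_q(p)}}.\tag{2}$$

### 3.3 Covering the graph at low regret

The lanes explore every edge, but they may have large regret. The next lemma replaces them by cheaper paths. It allows a random loss because, against an adversary, the learner must handle mixtures of sparse losses, whose means are dense.

**Lemma 2.** *Let $\ell\in\mathcal L_E$ be random with finitely many values, and $k$-sparse with probability at least $1/2$. Let $r(p)=\mathbb E\ell(p)-r_0$, where $r_0$ is a constant such that $r>0$ on $\mathcal P$. There is an efficiently computable set of at most $wm^2$ test paths, containing a minimizer of $r$, with the following property. If every test path satisfies*
$$\sqrt{\operatorname{Var}\ell(p)}\le\frac{r(p)}{5(k+1)},$$
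*then one can efficiently find $N\le2(k+1)^2w$ paths $p^1,\dots,p^N$ such that each edge $e$ lies on some $p^i$ with*
$$r(p^i)\le3\min_{p\ni e}r(p).$$

For deterministic $\ell$, the variance condition holds automatically.

### 3.4 Regret versus information

Together, the two lemmas show that some path always has little regret relative to the information it provides. We allow random sparsity in order to handle unknown $k$.

**Lemma 3.** *Let $(\ell,x,K)$ be random with finitely many values, where $x\in\mathcal P$, $K\ge k_0\ge1$ is an integer, and $\ell\in\mathcal L_E$ is $K$-sparse. Put*
$$r(p)=\mathbb E[\ell(p)-\ell(x)],\qquad I(p)=\mathbb E\big[K^3(\ell(p)-\mathbb E\ell(p))^2\big].$$
*For every $\eta>0$, one can efficiently find a path $p$ with*
$$r(p)-I(p)/\eta\le\eta\, C w\,\mathbb E[K^5]/k_0^3,\qquad C=1.5\cdot10^5 .$$

In both lemmas, "efficiently" means in time polynomial in $m$ and the number of values of the random variable.

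## 4 Algorithm and regret bounds

### 4.1 Warmup: adversarial losses

A hypothesis $h=(F_h,x_h)$ specifies a support and a comparator. Let $\mathcal H_k=\{F:|F|\le k\}\times X_k$, and give its members the label $K_h=k$.

- If $k$ is known, set $\mathcal H=\mathcal H_k$ and $k_0=k$, and let $\mu_1$ be uniform.
- Otherwise, let $\mathcal H$ be the disjoint union of $\mathcal H_1,\dots,\mathcal H_m$ and set $k_0=1$. Let $\mu_1$ spread mass proportional to $2^{-k}$ uniformly over $\mathcal H_k$.

For a distribution $\mu$ on $\mathcal H$, define
$$\Psi_h(\mu)=K_h^3\log\frac1{\mu(h)}+\sum_{h'}K_{h'}^3\mu(h'),\qquad\Gamma_h=\frac{CwK_h^5}{k_0^3},\qquad\eta=k_0\sqrt{\frac{\log m}{wT}}.$$
A *response* is a triple $(p,\mu^{(0)},\mu^{(1)})$ consisting of a path and two distributions on $\mathcal H$, each at least $\mu_1/T$ coordinatewise.

**Algorithm 1.** In round $t$:

1. Find a distribution over responses such that, for all $h\in\mathcal H$ and $\ell\in\mathcal L_{F_h}$, with $b\sim\mathrm{Ber}(\ell(p))$,
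$$\mathbb E[\ell(p)-\ell(x_h)]\le\eta\Gamma_h+\frac{\Psi_h(\mu_t)-\mathbb E\Psi_h(\mu^{(b)})}{\eta}+\frac{3\Psi_h(\mu_1)}{\eta T}.\tag{3}$$
2. Draw a response and play its path. Draw $b\sim\mathrm{Ber}(c_t)$ and set $\mu_{t+1}=\mu^{(b)}$.

**Theorem 1.** *Step 1 is always feasible. With known $k$, Algorithm 1 has $\mathrm{Reg}_T\lesssim k^3\sqrt{wT\log m}$ in the adversarial regime, and it runs in polynomial time for fixed $k$. Without knowledge of $k$, it has $\mathrm{Reg}_T\lesssim k^5\sqrt{wT\log m}$ for every $k$.*

Running times count operations on real numbers.

### 4.2 Best of both worlds

The next algorithm treats the losses as stochastic while maintaining an upper bound on its regret that is valid in both regimes. It switches to Algorithm 1 if this bound becomes large. Set
$$X=X_{2k},\quad N=2(k+1)^2w,\quad\kappa=82(2k)^3,\quad\iota=\log\big(3T^2(3m)^{4k}\big),\quad\Lambda=10^5N\kappa\iota .$$
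Epoch $j\ge0$ consists of the rounds $2^j\le t<2^{j+1}$. Put $n_j=2^j$ and $\delta_j=\sqrt{\Lambda/n_j}$.

**Algorithm 2.** Start with the estimate $\ell^0=0$. In epoch $j$:

1. **Design.** Let $r_j(p)=\ell^j(p)-\min\ell^j+\delta_j$. Apply Lemma 2 to $\ell^j$ and $r_j$, repeating paths to obtain exactly $N$. Form a flow $q_j$ by giving $p^i$ weight $\delta_j^2/(Nr_j(p^i)^2)\le 1/N$, and giving the remaining weight to a minimizer of $\ell^j$.
2. **Estimate.** In each round, play $p_t\sim q_j$. For $x\in X$, update $\hat L_j(x)$ to the projection onto $[0,n_j]$ of
$$\min_{|F|\le k}\ \max_{|F'|\le k}\ \sum_{u=2^j}^tc_u\,\phi^{q_j}_{F\cup F',x}(p_u).$$
3. **Test.** After each round, compute
$$R_t=\sum_{u\le t}c_u-\min_{x\in X}\sum_{i\le j}\Big(\hat L_i(x)-\frac{n_ir_i(x)}{24}\Big).$$
If $R_t>9\sqrt{\Lambda T}$, run Algorithm 1 with known $k$ for all remaining rounds.
4. **Refit.** At the end of the epoch, let $\ell^{j+1}$ minimize $\max_{x\in X}|\ell(x)-\hat L_j(x)/n_j|/r_j(x)$ over $k$-sparse $\ell\in\mathcal L_E$.

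**Theorem 2.** *Algorithm 2 runs in polynomial time for fixed $k$. In the adversarial regime,*
$$\mathrm{Reg}_T\lesssim k^3\sqrt{wT\log(mT)}.$$
*In the stochastic regime, it also satisfies*
$$\mathrm{Reg}_T\lesssim \frac{k^6w\log(mT)\log T}{\Delta_{\min}}.$$

The dependence on $w$ is necessary on every graph.

**Theorem 3.** *Let $G$ be any DAG of width $w\ge2$.*

1. *For $T\ge w$, every algorithm has $\mathrm{Reg}_T\ge\sqrt{wT}/32$ on some $1$-sparse stochastic instance.*
2. *For each $\gamma\in(0,1/8]$, there is a $1$-sparse stochastic instance with $\Delta_{\min}=\gamma$ and the following property. Every algorithm whose regret is $T^{o(1)}$ on each $2$-sparse stochastic instance has $\liminf_T\mathrm{Reg}_T/\log T\ge(w-1)/(6\gamma)$ on it.*

### 4.3 MDPs with known transition

Random transitions can turn one terminal loss into a small cost at every layer. Exploring many layers at once is then expensive.

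**Theorem 4.**

1. *For every $n\ge1$, there is an MDP with $2n+4$ states, two actions and $w\le8$ with the following property. For $T\ge n^3$, every algorithm has $\mathrm{Reg}_T\ge\sqrt{nT}/96$ on some $2$-sparse stochastic instance.*
2. *On every MDP with known transitions, some algorithm achieves*
$$\mathrm{Reg}_T\lesssim\big(k^4w\log(|S||A|T)\big)^{1/3}T^{2/3}$$
*against adaptive $k$-sparse losses with fixed support, chosen before the learner draws its policy for the episode.*

Taking $n=\lfloor T^{1/3}\rfloor$ in part 1 shows that the exponent in part 2 is optimal among bounds polylogarithmic in $|S||A|$.

## 5 Conclusion

When a fixed number of unknown edges determine the loss, the minimax regret on every DAG is $\sqrt{wT}$ up to a factor of $\sqrt{\log m}$, for $T\ge w\ge2$. Polylogarithmic stochastic regret is attainable at the same time, at a logarithmic cost. Sparsity also separates shortest paths from MDPs with known transitions, although their dense bounds have the same form.

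We leave open the optimal power of $k$, whether the logarithmic factors are needed, and whether the running time can be made polynomial in $k$.

## A Additional related work

**Sparsity.** Kwon and Perchet [2016] study multi-armed bandits whose losses or gains are sparse in each round. Johnson et al. [2025] study per-round sparse costs in stochastic shortest path problems with full information. Random walks have been used as measurements for sparse recovery on rapidly mixing graphs [Xu et al., 2011; Cheraghchi et al., 2012]. Lemma 1 needs no mixing assumption, and it predicts path losses even when $\theta$ cannot be identified. The lower bound in Theorem 4 realizes inside an MDP the mechanism of Hao et al. [2020], in which informative actions are expensive.

**Aggregate feedback.** Recent results for unknown transitions include Levy et al. [2026] and Liu et al. [2026]. Their bounds concern dense losses and are polynomial in the horizon.

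**Techniques we borrow.** Algorithm 1 is a form of exploration by optimization [Lattimore and György, 2021; Foster et al., 2022]. It uses the posterior update of Xu and Zeevi [2023] and a weighted entropy as in Bubeck et al. [2017]. Inverse-gap weighting goes back to Abe and Long [1999]. Algorithm 2 follows the test-and-switch approach of Bubeck and Slivkins [2012] and Lee et al. [2021]. Its comparison of pairs of supports is in the spirit of Goldenshluger and Lepski [2011]. The new ingredients are Lemmas 1–3.

## B Auxiliary lemmas

### B.1 Standard facts

**(F1)** A martingale starting at $0$, with increments bounded by $B$ in absolute value and total conditional variance at most $v$, stays within $\sqrt{2v\iota}+B\iota$ of $0$ with probability at least $1-2e^{-\iota}$ [Freedman, 1975].

**(F2)** Let $\Omega$ be finite and $|M(\omega,\rho)|\le B$. Suppose that each distribution $\nu$ on $\Omega$ has a response $\rho$ with $\mathbb E_\nu M(\omega,\rho)\le0$. Then $n$ steps of multiplicative weights produce responses with
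$$\max_\omega\frac1n\sum_iM(\omega,\rho_i)\lesssim B\sqrt{\log|\Omega|/n}$$
[Freund and Schapire, 1999].

**(F3)** Suppose two Bernoulli environments have means in $[1/4,3/4]$ and differ by $\varepsilon$ on one edge or state-action pair. Let $T'$ count the rounds using it. The laws $\mathbb P,\mathbb P'$ of the interaction satisfy $\mathrm{KL}(\mathbb P\|\mathbb P')\le6\varepsilon^2\mathbb ET'$. Pinsker's inequality gives $\mathbb E'T'\le\mathbb ET'+T\sqrt{\mathrm{KL}/2}$. The Bretagnolle–Huber inequality gives $\mathbb P(D)+\mathbb P'(D^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $D$ [Lattimore and Szepesvári, 2020, Chapters 14–15].

### B.2 Proof of Lemma 1

Delete the edges with $q(e)=0$, and let $f\in\mathcal A_F$ with $|F|\le k$. Let $U(v)$ be the expected sum of $\theta$ along the Markov path from $v$ to $g$. Put $a(e)=\theta(e)+U(e_+)-U(e_-)$.

Then $f(p)=f(q)+\sum_{e\in p}a(e)$, and the summands are martingale differences under $p\sim q$. Hence
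$$\sigma^2:=\operatorname{Var}_{p\sim q}f(p)=\sum_eq(e)a(e)^2 .$$

**Splitting the range of $U$.** Let $Y=\{g\}\cup\{e_-:e\in F\}$. Let $z_0<\dots<z_d$ be the values of $U$ on $Y$, so that $d\le k$. From any vertex, $U$ evolves as a martingale until the path first reaches $Y$. Thus $U$ takes all its values in $[z_0,z_d]$.

For $1\le i\le d$, let $\chi_i$ be the projection onto $[z_{i-1},z_i]$. For $e\notin F$, put
$$a_i(e)=\chi_i(U(e_+))-\chi_i(U(e_-)).$$
These numbers sum to $a(e)$, and each is zero or has the sign of $a(e)$. Therefore $\sigma_i^2:=\sum_{e\notin F}q(e)a(e)a_i(e)$ satisfies
$$\sum_{e\notin F}q(e)a_i(e)^2\le\sigma_i^2,\qquad\sum_i\sigma_i^2\le\sigma^2.\tag{4}$$

**Claim.** If $q(v)\ge\lambda$, then $\chi_i(U(v))$ is within $\rho_i=\sigma_i\sqrt{2/\lambda}$ of $z_{i-1}$ or $z_i$.

To prove this, assume that $U(v)\in(z_{i-1},z_i)$, at distance $\rho$ from the nearer endpoint. Let $\psi$ be a convex function with $\psi'=\chi_i$, and let $D_\psi$ be its Bregman divergence. Run the path from $v$ until its first vertex $v'\in Y$.

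The value $U(v')$ lies outside $(z_{i-1},z_i)$, and $\psi''=1$ on that interval. So $D_\psi(U(v'),U(v))\ge\rho^2/2$. By the martingale property,
$$\frac{\rho^2}2\le\mathbb E\psi(U(v'))-\psi(U(v))=\mathbb E\sum_{e\text{ traversed}}D_\psi(U(e_+),U(e_-)).$$
The traversed edges lie outside $F$, and convexity bounds each summand by $a(e)a_i(e)$. A path from $v$ uses $e$ with probability at most $q(e)/q(v)$. The right side is thus at most $\sigma_i^2/\lambda$, which proves the claim.

**Summing along a path.** Draw $x\sim y$. The claim applies to every vertex $v$ of $x$. Label $v$ by an endpoint nearest to $\chi_i(U(v))$. Removing $F$ splits $x$ into at most $k+1$ stretches.

If the two ends of a stretch have the same label, the sum of $a_i$ along it is at most $\rho_i$ in absolute value. Otherwise some edge $e$ of the stretch changes the label. The absolute value of the sum is then at most $z_i-z_{i-1}\le2\rho_i+|a_i(e)|$. Consequently,
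$$\Big|\sum_{e\in x\setminus F}a_i(e)\Big|\le(k+1)\Big(2\rho_i+\Big(\sum_{e\in x\setminus F}a_i(e)^2\Big)^{1/2}\Big).$$

By Jensen's inequality, $y\le q/\lambda$ and (4), the expectation of the right side is at most $4(k+1)\sigma_i/\sqrt\lambda$. Cauchy–Schwarz gives $\sum_i\sigma_i\le\sqrt k\,\sigma$ and $\sum_{e\in F}y(e)|a(e)|\le\sigma\sqrt{k/\lambda}$. Hence
$$|f(y)|\le|f(q)|+9k^{3/2}\sigma/\sqrt\lambda .$$
Since $\|f\|_q^2=f(q)^2+\sigma^2$, one more application of Cauchy–Schwarz finishes the proof. ∎

### B.3 Proof of Lemma 2

For the mean loss $\mathbb E\ell$, fix a shortest-path tree out of $s$ and another into $g$. Let $\alpha_v$ and $\beta_v$ be the tree paths from $s$ to $v$ and from $v$ to $g$.

For a nonempty subpath $J$ of a lane, running from $u$ to $v$, define the test path $p_J=\alpha_uJ\beta_v$. It minimizes $r$ among paths containing $J$. In particular, $r(p_J)$ is monotone under inclusion, $r(p_e)=\min_{p\ni e}r(p)$, and some test path minimizes $r$.

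Call $J$ *good* if $r(p_J)\le3r(p_e)$ for all $e\in J$. Single edges are good. Partition each lane greedily, from its start, into maximal good subpaths. It suffices to show that each lane has at most $2(k+1)^2$ parts, since their test paths then form the required cover.

**Witnesses.** Extend any part except the last by the next edge of its lane. The resulting subpath is not good, so it has the form $J=J^-eJ^+$ with $r(p_J)>3r(p_e)$. As edge vectors,
$$p_J+p_e=p_{J^-e}+p_{eJ^+}.$$
Thus either $r(p_{J^-e})>2r(p_e)$ or $r(p_{eJ^+})>2r(p_e)$. Call $e$ a *left witness* in the first case and a *right witness* in the second.

Consecutive extended parts share just one edge, which is last in one and first in the other. So the nonempty subpaths $J^-$ of the left witnesses are edge-disjoint. The same holds for the subpaths $J^+$ of the right witnesses. By reversal of the graph, it is enough to show that a lane has fewer than $(k+1)^2$ left witnesses.

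Suppose that $e_1,\dots,e_n$ are left witnesses in lane order, with $n=(k+1)^2$. Let $u_i$ be the tail of $e_i$, let $u_0=s$, and let $J_i$ be the lane segment from $u_{i-1}$ to $u_i$. This segment contains the subpath $J^-$ of $e_i$. By monotonicity, $r(p_{J_ie_i})>2r(p_{e_i})$.

**A sparse realization with every difference positive.** Let $D_i=\ell(p_{J_ie_i})-\ell(p_{e_i})$. Then $\mathbb ED_i>r(p_{e_i})>0$, and
$$\sqrt{\operatorname{Var}D_i}\le\frac{\mathbb ED_i+2r(p_{e_i})}{5(k+1)}\le\frac{3\,\mathbb ED_i}{5(k+1)}.$$
By Chebyshev's inequality and a union bound, some $D_i$ is nonpositive with probability at most $9/25<1/2$. Hence there is a $k$-sparse realization for which all $D_i$ are positive. Let $\theta$ be its coefficients and $F$ its support. Writing $\theta(J)=\sum_{e\in J}\theta(e)$, we have
$$0<D_i=\theta(\alpha_{u_{i-1}})+\theta(J_i)-\theta(\alpha_{u_i}).$$

**Counting.** The paths $\alpha_v$ form a tree. So $\theta(\alpha_v)$ is determined by the last edge of $F$ on $\alpha_v$, if there is one, and it takes at most $k+1$ values.

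At most $k$ of the segments $J_i$ meet $F$. The others form at most $k+1$ consecutive runs. Along a run, $\theta(\alpha_{u_i})$ strictly decreases, so each run has at most $k$ segments. Therefore $n\le k+k(k+1)<(k+1)^2$, a contradiction. ∎

### B.4 Proof of Lemma 3

Put $\Gamma=Cw\,\mathbb E[K^5]/k_0^3$, so that $\Gamma\ge C(\mathbb EK)^2$. Construct the test paths of Section B.3, which depend only on $\mathbb E\ell$. If one of them satisfies the conclusion, we are done. Otherwise every test path has
$$\operatorname{Var}\ell(p)\le I(p)<\eta r(p)-\eta^2\Gamma\le\frac{r(p)^2}{4\Gamma}.$$
Since a test path minimizes $r$, it follows that $r>\eta\Gamma$ on all of $\mathcal P$.

Let $k=\lfloor2\mathbb EK\rfloor$. Then $\mathbb P(K\le k)\ge1/2$ and $k+1\le3\mathbb EK$. Lemma 2 therefore applies and gives $N\le18w\,\mathbb E[K^2]$ paths. Define
$$Z=\sum_{i=1}^N\frac1{r(p^i)},\qquad q=\frac1Z\sum_{i=1}^N\frac{p^i}{r(p^i)},\qquad\bar I=\mathbb E_{p\sim q}I(p).$$
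Then $r(q)=N/Z$, and $\lambda_q(y)\ge1/(3Zr(y))$ for every path $y$.

Let $(\ell',K')$ be an independent copy of $(\ell,K)$. Put $\xi=\ell-\mathbb E\ell$ and $\xi'=\ell'-\mathbb E\ell$. Although $\xi$ may be dense, $f=\ell'-\ell$ is $(K+K')$-sparse. Moreover,
$$\mathbb E\big[(K+K')^3\|f\|_q^2\big]\le8\,\mathbb E\big[(K^3+K'^3)(\|\xi\|_q^2+\|\xi'\|_q^2)\big]\le32\,\bar I\,\mathbb E[K^3]/k_0^3 .$$

We have $\mathbb Ef(x)=\mathbb Er(x)$. Lemma 1 and Cauchy–Schwarz now give
$$(\mathbb Er(x))^2\le\mathbb Er(x)\cdot82\cdot3Z\cdot32\,\bar I\,\mathbb E[K^3]/k_0^3 .$$
Use $\mathbb Er(x)>\eta\Gamma$, $\mathbb E[K^5]\ge\mathbb E[K^2]\,\mathbb E[K^3]$ and $C\ge82\cdot3\cdot32\cdot18$. We obtain $\bar I\ge\eta N/Z=\eta r(q)$.

Thus $r(p)-I(p)/\eta$ has nonpositive mean under $p\sim q$. It is a quadratic polynomial in $p$, so its mean given any prefix of the path is computable by dynamic programming. The method of conditional expectations finds a path on which it is nonpositive. ∎

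## C Online shortest path problem with sparse losses

### C.1 Proof of Theorem 1

**Feasibility.** Inequality (3) is affine in $\ell$. It is therefore enough to satisfy it on the finite set $\Omega$ of pairs $(h,\ell)$ in which $\ell$ is a vertex of the polytope $\mathcal L_{F_h}$.

Fix a distribution $\nu$ on $\Omega$, and write $\nu(h)$ for its marginal. Put $\ell_h=\mathbb E[\ell\mid h]\in\mathcal L_{F_h}$. Let $p$ be the path given by Lemma 3 for $(\ell_h,x_h,K_h)$. Let $\nu^{(b)}$ be the posterior of $h$ given $b\sim\mathrm{Ber}(\ell(p))$, chosen arbitrarily if that value of $b$ has probability zero.

Write $\mathrm{kl}$ for the Bernoulli divergence. Since the posterior has mean $\nu$,
$$\mathbb E\big[\Psi_h(\mu_t)-\Psi_h(\nu^{(b)})\big]=\sum_hK_h^3\Big[\nu(h)\,\mathrm{kl}\big(\ell_h(p),\mathbb E\ell(p)\big)+\nu(h)\log\frac{\nu(h)}{\mu_t(h)}-\nu(h)+\mu_t(h)\Big].\tag{5}$$
The last three terms in the bracket have a nonnegative sum. By Pinsker's inequality, (5) is at least $I(p)$.

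Set $\mu^{(b)}=(1-1/T)\nu^{(b)}+\mu_1/T$. Since $T\ge2$ and $\mu_1(h)\le1/3$,
$$\Psi_h(\mu^{(b)})\le\Psi_h(\nu^{(b)})+2\Psi_h(\mu_1)/T .$$
By Lemma 3, this response satisfies (3) on average over $\nu$, with $2$ in place of $3$. The remaining slack is at least $1/(\eta T)$. All terms in (3) are bounded, because $\mu_t,\mu^{(b)}\ge\mu_1/T$. Fact (F2) therefore gives a finite mixture of responses satisfying (3) on all of $\Omega$.

**Running time.** For known $k$, each $\mathcal L_F$ has dimension at most $k+1$ and at most $2^{k+1}$ facets. Thus $|\Omega|\le2^{O(k^2)}m^{O(k)}$. The number of steps needed in (F2) is polynomial in $m$ and $T$.

**Regret.** Given a comparator, choose $h\in\mathcal H_k$ with $F_h=F^*$ and with $x_h$ agreeing with the comparator on $F^*$. Apply (3) to $\ell_t$, conditionally on the past, and sum over $t$. Since $\Psi_h\ge0$,
$$\mathrm{Reg}_T\le\eta\Gamma_hT+4\Psi_h(\mu_1)/\eta .$$
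Both priors have $\Psi_h(\mu_1)\lesssim k^4\log m$. Hence
$$\mathrm{Reg}_T\lesssim\big(k^5/k_0^2+k^4/k_0\big)\sqrt{wT\log m},$$
which gives both claims. ∎

### C.2 Proof of Theorem 2

Let $\tau$ be the round after which the algorithm switches, with $\tau=T$ if it never does. Note that $\Lambda\lesssim k^6w\log(mT)$.

**Concentration in both regimes.** We show that with probability at least $1-1/T$, the following inequalities hold for every round $t\le\tau$, its epoch $j$, and every $x\in X$:
$$\Big|\hat L_j(x)-\sum_{u=2^j}^t\ell_u(x)\Big|\le\frac{n_jr_j(x)}{24},\qquad\sum_{u\le t}\big(c_u-\mathbb E_uc_u\big)\le\sqrt{T\iota}.\tag{6}$$
Here $\mathbb E_u$ conditions on the past and on $\ell_u$. The second inequality fails with probability at most $e^{-2\iota}$, by the maximal Azuma–Hoeffding inequality.

If $\delta_j\ge24$, the first inequality follows from the projection onto $[0,n_j]$. Otherwise $r_j\le25$ on $\mathcal P$. The covering property gives $\lambda_{q_j}(p)\ge\delta_j^2/(9Nr_j(p)^2)$ for every path $p$. Equivalently,
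$$\frac\kappa{\lambda_{q_j}(p)}\le\frac{9n_jr_j(p)^2}{10^5\iota}.$$

Fix $F\supseteq F^*$ with $|F|\le2k$. By (1), the terms $c_u\phi^{q_j}_{F,x}(p_u)-\ell_u(x)$ are martingale differences. By (2), fact (F1) applies with
$$v=\frac{9n_j^2r_j(x)^2}{10^5\iota},\qquad B=\frac{450\,n_jr_j(x)}{10^5\iota}.$$
It bounds all partial sums by $n_jr_j(x)/24$. A union bound over at most $T(3m)^{4k}$ triples $(j,F,x)$ gives the claimed probability.

Choosing $F=F^*$ in the outer minimum now bounds $\hat L_j(x)$ from above. Choosing $F'=F^*$ in the inner maximum bounds it from below. This proves (6).

**Adversarial regime.** Replace the comparator by a path $x\in X$ that agrees with it on $F^*$. Under (6), we have $\sum_{u\le t}(c_u-\ell_u(x))\le R_t$ for all $t\le\tau$. The test passed in every round before $\tau$, and the event $\{u\le\tau\}$ is determined before round $u$. Therefore
$$\mathbb E\sum_{u\le\tau}\big(\ell_u(p_u)-\ell_u(x)\big)=\mathbb E\sum_{u\le\tau}\big(c_u-\ell_u(x)\big)\le9\sqrt{\Lambda T}+2 .$$
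The proof of Theorem 1 bounds the regret of the remaining rounds.

**Stochastic regime.** Assume (6). We first show by induction that, in every epoch begun before the switch,
$$\tfrac12(\Delta(p)+\delta_j)\le r_j(p)\le2(\Delta(p)+\delta_j)\qquad\text{for all }p\in\mathcal P.\tag{7}$$
This holds for $j=0$, since $r_0=\delta_0\ge1$.

Suppose it holds for $j$. The loss $\ell^*$ is feasible in the refitting step, so $|\ell^{j+1}(x)-\ell^*(x)|\le r_j(x)/12$ on $X$. Any path $p$ agrees with some $x\in X$ on the union of the supports of $\ell^*$ and $\ell^{j+1}$. Since $\delta_j=\sqrt2\,\delta_{j+1}$,
$$|\ell^{j+1}(p)-\ell^*(p)|\le\tfrac16(\Delta(p)+\delta_j)\le\tfrac14(\Delta(p)+\delta_{j+1}).$$
It follows that $|\min\ell^{j+1}-\min\ell^*|\le\delta_{j+1}/4$. These two bounds give (7) for $j+1$.

By (7), every path satisfies
$$\frac{\Delta(p)}{r_j(p)^2}\le\frac{4\Delta(p)}{(\Delta(p)+\delta_j)^2}\le\min\Big\{\frac4{\Delta_{\min}},\frac1{\delta_j}\Big\}.$$
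Apply this to the $N$ covering paths and to the minimizer of $\ell^j$, for which $r_j=\delta_j$. We obtain
$$\Delta(q_j)\le\min\big\{8\delta_j^2/\Delta_{\min},\ 2\delta_j\big\}.\tag{8}$$

Next we show that the test always passes. In a round $t$ of epoch $j$, we have $\sum_{i\le j}n_i\le2t$ and $\Sigma:=\sum_{i\le j}n_i\delta_i\le3.5\sqrt{\Lambda T}$. By (6) and (7), every $x\in X$ satisfies
$$\sum_{i\le j}\Big(\hat L_i(x)-\frac{n_ir_i(x)}{24}\Big)\ge t\ell^*(x)-\frac{t\Delta(x)}3-\frac\Sigma6\ge t\min\ell^*-\frac\Sigma6 .$$
By (6) and (8), $\sum_{u\le t}c_u\le t\min\ell^*+2\Sigma+\sqrt{\Lambda T}$. Hence
$$R_t\le\tfrac{13}6\Sigma+\sqrt{\Lambda T}<9\sqrt{\Lambda T}.$$

Thus no switch occurs under (6). By (8), each of the at most $1+\log_2T$ epochs contributes at most $8\Lambda/\Delta_{\min}$ to the regret. Failure of (6) contributes at most $1$.

**Running time.** Each $\phi^{q_j}_{F,x}$ solves a linear system of size at most $2k+1$, whose entries are pair marginals of a Markov chain. Refitting takes one linear program per support. There are $m^{O(k)}$ supports and paths in $X$. ∎

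### C.3 Proof of Theorem 3

Order the edges by precedence along paths. By Dilworth's theorem [1950], the least number of chains covering a finite partial order equals the size of its largest antichain. Every chain extends to an $s$-$g$ path. So there are edges $e_1,\dots,e_w$, no two on a common path. Let $T_i$ count the rounds using $e_i$, so that $\sum_iT_i\le T$. All feedback below is Bernoulli.

**Part 1.** Under the constant loss $1/2$, some $i$ has $\mathbb ET_i\le T/w$. Consider the loss $1/2-\varepsilon p(e_i)$ with $\varepsilon=\frac18\sqrt{w/T}$. By (F3), $\mathrm{KL}\le3/32$ and $\mathbb E'T_i\le3T/4$. The regret under this loss is at least $\varepsilon T/4=\sqrt{wT}/32$.

**Part 2.** Let $\ell^*(p)=1/2-\gamma p(e_1)$. For $i\ge2$, compare it with $\ell^*(p)-2\gamma p(e_i)$. Using $e_i$ costs $\gamma$ in the first environment, and avoiding it costs at least $\gamma$ in the second.

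Apply (F3) to the event $\{T_i\ge T/2\}$. The two regrets sum to at least $\frac{\gamma T}4\exp(-6\gamma^2\mathbb ET_i)$. Both are $T^{o(1)}$, so $\liminf_T\mathbb ET_i/\log T\ge1/(6\gamma^2)$. Multiplying by $\gamma$ and summing over $i\ge2$ proves the claim. ∎

## D MDPs with known transition

### D.1 Lower bound in Theorem 4

Each layer $j=1,\dots,n+1$ has two states $u_j$ and $v_j$, and the actions are $0$ and $1$.

- The initial state moves to $u_1$ or $v_1$ with equal probability, under either action.
- For $j\le n$, state $v_j$ always moves to $v_{j+1}$.
- At $u_j$ with $j\le n$, action $0$ moves to $u_{j+1}$. Action $1$ moves to $v_{j+1}$ with probability $1/n$, and to $u_{j+1}$ otherwise.
- Layer $n+1$ moves to the terminal state.

The uniform policy reaches $u_j$ with probability at least $\frac12(1-\frac1{2n})^n\ge\frac14$. It reaches $v_j$ with probability at least $\frac12$. Thus $w\le8$.

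Let $\varepsilon=\frac1{12}\sqrt{n/T}\le\frac1{12n}$, and let $\mathbb I(s,a)$ indicate that the trajectory visits $(s,a)$. Use Bernoulli feedback with means
$$\ell^0=\tfrac12-n\varepsilon\,\mathbb I(u_{n+1},0),\qquad\ell^j=\ell^0-2\varepsilon\,\mathbb I(u_j,1)\quad(1\le j\le n).$$
These losses are $2$-sparse and take values in $[1/4,1/2]$.

For any policy, put $y_i=q^\pi(u_i,1)$. The policy reaches $u_{n+1}$ with probability $\frac12-\frac1n\sum_{i\le n}y_i$. Its regret per episode under $\ell^0$ is therefore at least $\varepsilon\sum_{i\le n}y_i$. Under $\ell^j$, comparison with the policy that uses action $1$ only at $u_j$ gives regret at least $\varepsilon(\frac12-y_j)$.

Let $T_j$ count the visits to $(u_j,1)$. Suppose the regret under $\ell^0$ is below $\varepsilon T/8$. Then some $j$ has $\mathbb ET_j\le T/(8n)$. By (F3), $\mathrm{KL}\le1/48$, so $\mathbb E'T_j\le T/4$ under $\ell^j$. The regret under $\ell^j$ is then at least $\varepsilon T/4$. In either case, some instance has regret at least $\varepsilon T/8=\sqrt{nT}/96$. ∎

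### D.2 Upper bound in Theorem 4

Equip $\mathcal A_F$ with the supremum norm over possible trajectories. Each policy defines a functional $f\mapsto f(q^\pi)$ of norm at most $1$ on this space, whose dimension is at most $k+1$. By a volume bound, $(3T)^{k+1}$ policies approximate all these functionals to within $1/T$.

Let $\mathcal H$ consist of the pairs $h=(F,\pi)$ from these nets. Take $K_h=k$ and uniform $\mu_1$. Then $\Psi_h(\mu_1)\lesssim H:=k^4\log(|S||A|T)$.

We follow Section C.1. A response now specifies a distribution over policies, together with an update for each trajectory and bit. Fix $\nu$ and define $\ell_h$ as before. Let $\pi^\circ$ attain the minimum defining $w$.

Form the DAG whose vertices are the states and the state-action pairs. Let $q$ be the flow of $\pi^\circ$ in this DAG, so that $p\sim q$ is a trajectory of $\pi^\circ$. Every vertex has flow at least $1/w$. The flow $y$ of any policy satisfies $y\le wq$, including on transition edges, because the transition probabilities are shared. Hence Lemma 1 applies with $\lambda=1/w$.

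Put $\bar I=k^3\,\mathbb E\|\ell_h-\mathbb E\ell\|_q^2$, and let $h'$ be an independent copy of $h$. A policy minimizing $\mathbb E\ell$ has $\nu$-average regret at most
$$\mathbb E\big[(\ell_{h'}-\ell_h)(q^{\pi_h})\big]\le\sqrt{82\cdot8\cdot2\,w\bar I}=\sqrt{1312\,w\bar I}.$$

Play $\pi^\circ$ with probability $\gamma$ and this minimizing policy otherwise. Use the smoothed posterior update of Section C.1. The trajectory is independent of $h$, so (5) applies conditionally on it. Before smoothing, the expected decrease of the potential is therefore at least $\gamma\bar I$. Also,
$$\gamma+\sqrt{1312\,w\bar I}-\gamma\bar I/\eta\le\gamma+328\,\eta w/\gamma .$$

Fact (F2) now gives (3) with $\gamma+328\,\eta w/\gamma$ in place of $\eta\Gamma_h$. Summing over rounds and adding the error of the net yields
$$\mathrm{Reg}_T\lesssim1+T\gamma+T\eta w/\gamma+H/\eta .$$
Choose $\gamma=(wH/T)^{1/3}$ and $\eta=\gamma^2/w$ to obtain the stated bound. If this value of $\gamma$ exceeds $1$, the bound is trivial. ∎
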